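\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\HH}{\mathcal{H}_\rho}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Data driven extreme value distribution estimation with many blocks:\\
Optimal error, Gauss--Hermite bandwidths and saturation for exponential-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data driven extreme value distribution (DDEVD) estimator of Sandbichler and Hell averages $n$-th powers of kernel distribution functions over $m$ blocks of size $n$. Their bandwidth theory requires $m=O(n^{1+\gamma/2})$. We determine how large $m$ can be when the exact mean integrated squared error (MISE) is minimized over deterministic blockwise bandwidths. We assume a continuous centred sub-Gaussian kernel, an extreme value index $\gamma<1$, and a tail $\ee^{-y}(1+O(\ee^{-\rho y}))$ on the working scale. This is the original scale for $\gamma=0$ and a logarithmic one otherwise.

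With at most $k$ distinct bandwidths, the minimax normalized MISE has order $1/m+n^{-2\min(k,\rho)}$. For $k<\rho$, an error $O(n^{-2k})$ forces these bandwidths, after rescaling, to converge to the Gauss--Hermite rule. For the exponential distribution and the Gaussian kernel, the rate $1/m$ persists up to $m=\exp((1+o(1))h_*^{-2}\log^2n)$ with an explicit constant $h_*$, and no bandwidth vector extends it further.
\end{abstract}

\tableofcontents

\section{Introduction}

Design values in hydrology, insurance and engineering are often read off the distribution of a block maximum, such as the largest daily rainfall of a year. For $n$ independent observations with cumulative distribution function (CDF) $F_X$, this distribution is $F_X^n$. The block maxima method estimates it from one number per block~\cite{dHF}. The metastatistical approach~\cite{MI} fits the base distribution in each of $m$ blocks, raises the fits to the power $n$ and averages them. A critical assessment is given in~\cite{SLK}.

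Sandbichler and Hell~\cite{SH} made this construction nonparametric by using a kernel estimate in each block. They expand the MISE of the resulting DDEVD estimator to second order around bandwidth zero, with a normal approximation for the moments. For the resulting quadratic form to be positive definite they obtain the condition
\begin{equation}\label{eq:SH}
m<Cn^{1+\gamma/2},
\end{equation}
where $\gamma$ is the extreme value index. They attribute this restriction to the MISE criterion and suggest that other criteria may relax it~\cite[Section 5.1]{SH}. Their companion paper~\cite{SH2} uses it as the boundary of reliable operation. For the exponential distribution it reads $m=O(n)$.

Some restriction on $m$ is to be expected, because averaging reduces variance and leaves bias unchanged. The same effect limits the number of machines in distributed estimation~\cite{RN}, including estimation of the extreme value index~\cite{CLZ,DPS}. The closest analysis of a powered kernel CDF is due to Moriyama~\cite{Mo}, who takes the power small compared with the sample size. Within a DDEVD block the two are equal. The block estimate is then the smoothed bootstrap distribution of the maximum, whose unsmoothed version is a classical example of bootstrap failure~\cite{BF}.

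We ask how many blocks the estimator can use before its error stops decreasing like $1/m$. We answer this for deterministic blockwise bandwidths and tails that are close to exponential on the working scale. For the exponential distribution and the Gaussian kernel the answer is as follows.
\begin{center}
\begin{tabular}{ll}
bandwidths allowed & largest $m$ with error of order $1/m$\\ \hline
one common value & of order $n^2$\\
$k$ distinct values, $k$ fixed & of order $n^{2k}$\\
any vector & $\exp\big(h_*^{-2}\log^2n+O(\log n\log\log n)\big)$
\end{tabular}
\end{center}
Each line consists of a construction and a matching lower bound. Thus the MISE criterion allows far more blocks than~\eqref{eq:SH}, but beyond order $n^2$ identically distributed blocks must receive different bandwidths. We know of no published bounds of this kind for the DDEVD.

Several ingredients are classical. Kernel estimates with different bandwidths were combined to cancel bias in~\cite{SS}, using signed weights, whereas the DDEVD permits only positive ones. Our contour formula is of the type used in depoissonization~\cite{JS}. The cancellation of real against imaginary Gaussian noise is familiar from measurement error models~\cite{St}, and counting atoms by moment determinants is standard for mixtures~\cite{Li}.

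The setting is fixed below. Section~\ref{sec:main} states the results, Section~\ref{sec:transf} lists the base distributions they cover, and Section~\ref{sec:concl} collects open problems. The proofs are in the appendices.

\subsection{Problem Statement}

Let $X_{ij}$, $i\le m$, $j\le n$, be i.i.d. Fix $\gamma<1$, assume $1+\gamma X_{ij}>0$, and put
\[
Y_{ij}=T(X_{ij}),\qquad T(x)=\gamma^{-1}\log(1+\gamma x),
\]
with $T(x)=x$ for $\gamma=0$. We write $F$ for the CDF of the working data $Y_{ij}$, and $\bar F=1-F$.

\begin{definition}[Tail class]
Fix $M\ge1$. For $\rho>0$, the class $\HH$ consists of all CDFs $F$ with
\[
|\bar F(y)-\ee^{-y}|\le M\ee^{-(1+\rho)y}\qquad\text{for all }y\in\R.
\]
\end{definition}

The inequality is automatic for $y\le0$. This is a class of the type of Hall and Welsh~\cite{HW}, written on the working scale, and $F\in\HH$ implies that $X_{ij}$ has extreme value index $\gamma$. The standard exponential CDF $F_0$ belongs to every $\HH$.

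Throughout, the kernel $K$ is the continuous CDF of a random variable $Z$ with $\E Z=0$ and $\E\ee^{hZ}\le\ee^{Ch^2}$ for all $h\in\R$. The Gaussian kernel and all continuous centred kernels with compact support qualify.

\begin{definition}[DDEVD estimator, \cite{SH}]
For $\hh\in(0,\infty)^m$ let
\[
\hat F_\hh(y)=\frac1m\sum_{i=1}^m\Big(\frac1n\sum_{j=1}^nK\Big(\frac{y-Y_{ij}}{h_i}\Big)\Big)^n.
\]
The estimator of $F_X^n$ is $\hat F_\hh\circ T$. We denote by $\BB_k$ the set of vectors $\hh$ with at most $k$ distinct entries, and by $\BB_\infty$ the set of all vectors.
\end{definition}

Bandwidths may depend on $m$ and $n$ but not on the sample.

\begin{definition}[Normalized MISE]
For a fixed $y_0\in\R$ let
\[
R(\hh,F)=n^{-\gamma}\,\E\int_{y_0}^\infty\big(\hat F_\hh(y)-F(y)^n\big)^2\ee^{\gamma y}\,\dd y.
\]
\end{definition}

Since $\dd x=\ee^{\gamma y}\dd y$, this is the MISE on the original scale above $T^{-1}(y_0)$, divided by the scale $n^\gamma$ of the maximum. The choice $y_0=F^{-1}(q)$ gives the $q$-MISE used in the proofs of~\cite{SH}.

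\section{Optimal error, optimal bandwidths and saturation}\label{sec:main}

Let $U=1-K(Z)$, which is uniform on $(0,1)$, and define the entire function
\[
\theta(t,h)=\E\big[t\,\ee^{-tU+hZ}\big],\qquad \theta(h)=\theta(1,h).
\]
On $[0,\infty)$ the function $\theta(h)$ is convex, with $\theta(0)=1-1/\ee$ and $\theta'(0)=\mathrm{Cov}(Z,\ee^{-U})>0$. Hence there is a unique $h_*>0$ with
\[
\theta(h_*)=1.
\]
For the Gaussian kernel, $h_*\approx0.74$. We also need
\[
\sigma=\partial_t\theta(1,h_*)>0,\qquad \tau=\frac{\sigma}{\theta'(h_*)},\qquad
V=\int_0^\infty\big(\ee^{-\theta(2,h_*)z}-\ee^{-2z}\big)z^{-\gamma-1}\dd z.
\]
For $h>0$ we have $\theta(t,h)=\int(1-\ee^{-t(1-K(v))})h\ee^{hv}\dd v$. This vanishes at $t=0$ and is strictly increasing and strictly concave in $t\ge0$. So $1<\theta(2,h_*)<2$ and $0<V<\infty$.

\begin{theorem}[Optimal Error with $k$ Bandwidths]\label{thm:rate}
Fix $\rho>0$ and $k\in\{1,2,\dots,\infty\}$. For all large $n$, uniformly in $m\ge1$,
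\begin{equation}\label{eq:rate}
\inf_{\hh\in\BB_k}\ \sup_{F\in\HH}R(\hh,F)\ \asymp\ \frac1m+n^{-2\min(k,\rho)}.
\end{equation}
If $m\to\infty$ and $m=o(n^{2\min(k,\rho)})$, the left side equals $(V+o(1))/m$. If $k<\rho$, both statements also hold for $\inf_{\hh\in\BB_k}R(\hh,F)$ at every single $F\in\HH$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Each additional bandwidth multiplies the useful number of blocks by $n^2$, until the second order behaviour of the tail intervenes. The exponent does not involve $\gamma$.

\begin{remark}
Put $z=n\ee^{-y}$. At bandwidth zero, the approximation in~\cite[Appendix A.3.1]{SH} gives the block estimate the limiting mean $\ee^{-z/2}$. By Lemma~\ref{lem:basic} below, the exact limit is $\ee^{-(1-1/\ee)z}$. We therefore do not use the coefficients of~\cite{SH}. Our statements concern the exact MISE and make no claim about their matrix $\mathbf Q$.
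\end{remark}

\subsection{Location of the Optimal Bandwidths}

The $k$-point Gauss--Hermite rule is the unique probability measure with at most $k$ atoms whose moments up to order $2k-1$ are those of $\mathcal N(0,1)$.

\begin{theorem}[Gauss--Hermite Bandwidths]\label{thm:GH}
Let $n\to\infty$, with $m$ and $\hh$ depending on $n$. Consider the empirical distribution of the numbers $\sqrt n\,(h_i-h_*)/\tau$, $i\le m$.
\begin{enumerate}
\item[(a)] If $k<\rho$, $F\in\HH$, $\hh\in\BB_k$ and $R(\hh,F)=O(n^{-2k})$, it converges weakly to the $k$-point Gauss--Hermite rule.
\item[(b)] If $\hh\in\BB_\infty$ and $R(\hh,F_0)=O(n^{-A})$ for every $A$, it converges weakly to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixedk}.
\end{proof}

By Theorem~\ref{thm:rate}, part (a) applies to every rate-optimal sequence in $\BB_k$ once $m\ge n^{2k}$. For $k=2$, asymptotically half of the blocks must use each of the values $h_*\pm(\tau+o(1))/\sqrt n$.

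Informally, the mean of a block estimate behaves like $\E\exp(-z(\theta(h)+\ii\sigma\xi/\sqrt n))$ with $\xi$ standard normal. So the finite block size acts as imaginary Gaussian noise. A real Gaussian spread of $\theta(h_i)$ cancels it, and $k$ atoms can reproduce exactly $2k-1$ Gaussian moments.

\subsection{Saturation}

For the exponential distribution, Theorem~\ref{thm:rate} gives the rate $1/m$ under any polynomial growth of $m$. The next result finds where this ends.

\begin{theorem}[Saturation]\label{thm:sat}
Let $L=\log n$ and $R^*=\inf_{\hh\in\BB_\infty}R(\hh,F_0)$.
\begin{enumerate}
\item[(a)] For the standard Gaussian kernel there are $c,C>0$ such that, for all large $n$ and all $m\ge1$,
\[
\frac cm+\exp\Big(-\frac{L^2}{h_*^2}-CL\log L\Big)\ \le\ R^*\ \le\ \frac Cm+\exp\Big(-\frac{L^2}{h_*^2}+CL\log L\Big).
\]
The upper bound needs at most $\lceil L/(2h_*^2)\rceil$ distinct bandwidths. For fixed $\epsilon>0$ and $m,n\to\infty$,
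\[
mR^*\to V\ \text{ if }\log m\le(1-\epsilon)\frac{L^2}{h_*^2},\qquad
mR^*\to\infty\ \text{ if }\log m\ge(1+\epsilon)\frac{L^2}{h_*^2}.
\]
\item[(b)] For a kernel with compact support, $R^*\le C/m+\exp(-n^{1/10})$ for all large $n$ and all $m\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

Part (b) shows that the barrier in (a) comes from the tail of the kernel.

For comparison, the empirical CDF of the $m$ block maxima is unbiased with variance $F^n(1-F^n)/m$. Its normalized MISE, multiplied by $m$, tends to $\int_0^\infty(\ee^{-z}-\ee^{-2z})z^{-\gamma-1}\dd z>V$. In the first regime of (a), the best DDEVD is therefore better by a constant factor, although its bandwidths use the scale of the tail. In the second regime every bandwidth vector is worse by an unbounded factor.

\section{Data transformations}\label{sec:transf}

The estimator $\hat F_\hh\circ T$ is the back-transformed DDEVD of~\cite[Section 3]{SH}. An increasing affine change of the data rescales the MISE, and one of the working scale rescales the bandwidths. The results therefore cover the following tails, where $x_0>0$.
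\begin{itemize}
\item \emph{Exponential type.} If $1-F_X(x)=a\ee^{-x/x_0}(1+O(\ee^{-\rho x/x_0}))$ with $a>0$, no transformation is used. The bandwidths are $x_0h_i$.
\item \emph{Heavy tails.} If $X>0$ and $1-F_X(x)=(x/x_0)^{-1/\gamma}(1+O(x^{-\rho/\gamma}))$ with $0<\gamma<1$, the estimator is fitted to $\log X$ with bandwidths $\gamma h_i$.
\item \emph{Short tails with known endpoint $x^*$.} If $1-F_X(x^*-u)=(u/x_0)^{-1/\gamma}(1+O(u^{-\rho/\gamma}))$ as $u\downarrow0$, with $\gamma<0$, it is fitted to $-\log(x^*-X)$ with bandwidths $|\gamma|h_i$.
\end{itemize}
In particular, Theorem~\ref{thm:sat} applies to two test cases of~\cite{SH}: the exponential distribution directly, and the Pareto distribution with $\gamma=1/2$ after the log transform.

The condition $\gamma<1$ cannot be dropped. For fixed $m,n,\hh$, the event $Y_{11}>y$ keeps $\hat F_\hh(y)$ away from $1$. The mean squared error is thus at least a multiple of $\ee^{-y}$ for large $y$, so $R=\infty$ when $\gamma\ge1$.

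\section{Conclusion}\label{sec:concl}

Over the class $\HH$, the DDEVD with $k$ deterministic bandwidths can use up to order $n^{2\min(k,\rho)}$ blocks. For the exponential distribution and the Gaussian kernel, the range $m=O(n)$ of~\cite{SH} extends to $m=n^{(1+o(1))h_*^{-2}\log n}$ under the exact MISE, and no bandwidth vector goes further.

\subsection{Open problems and future work}

\paragraph{Other bandwidths.} The lower bounds do not cover bandwidths that depend on the sample or vary within a block.

\paragraph{Other tails and kernels.} We have not treated the normal distribution or untransformed heavy tails. The exponent $1/10$ in Theorem~\ref{thm:sat}(b) is not optimized, and we have no matching lower bound there.

\paragraph{Moderate block sizes.} The proofs need large $n$, and we report no numerical experiments. The size of the gain at practical block sizes remains to be studied.

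\appendix

\section{Methods}\label{app:methods}

Throughout, $n$ is large and $L=\log n$. Constants may depend on $K,\gamma,y_0,\rho,M$. They depend on $k$ only where $k$ is fixed. All estimates are uniform in $F\in\HH$.

\subsection{Change of variables and a contour formula}

Put $z=n\ee^{-y}\in(0,n\ee^{-y_0}]$ and $G(z)=F(y)^n$. For one block with bandwidth $h$ let
\[
S=\sum_{j=1}^n\Big(1-K\Big(\frac{y-Y_j}h\Big)\Big),\qquad B_h=(1-S/n)^n,\qquad E_h(z)=\E B_h.
\]
Let $\nu$ be the empirical distribution of $h_1,\dots,h_m$. The bias is $b=\int E_h\,\nu(\dd h)-G$, and
\begin{equation}\label{eq:BV}
R=\beta^2+\frac1m\iint\Var(B_h)\,\nu(\dd h)\,z^{-\gamma-1}\dd z,\qquad \beta^2:=\int b(z)^2z^{-\gamma-1}\dd z.
\end{equation}

Since $U$ is uniform, $\E[t\ee^{-tU};Z>v]=1-\ee^{-t(1-K(v))}$ for complex $t$. Taking $v=(y-Y_j)/h$ and averaging over $Y_j$ gives
\begin{equation}\label{eq:laplace}
\E\ee^{-tS}=\big(1-\E[t\ee^{-tU}\bar F(y-hZ)]\big)^n=\Big(1-\frac{z\theta(t,h)-\kappa(t)}n\Big)^n,
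\end{equation}
where $\kappa(t)=n\E[t\ee^{-tU}(\ee^{hZ-y}-\bar F(y-hZ))]$. For $|t|\le2$ we have $|\kappa(t)|\le C\delta_h(z)$, with
\begin{equation}\label{eq:delta}
\delta_h(z):=n\E\big|\ee^{hZ-y}-\bar F(y-hZ)\big|\le Mn^{-\rho}z^{1+\rho}\,\E\ee^{(1+\rho)hZ}.
\end{equation}
Define a cutoff $\bar h$ by $\theta(\bar h)=L^{15}$. Since $\theta(h)\ge c\ee^{ch}$, we have $\bar h=O(\log L)$. So $\E\ee^{ahZ}=n^{o(1)}$ uniformly in $h\le\bar h$, for each fixed $a$.

On the unit circle consider the complex measure
\[
\pi_n(\dd t)=\frac{n!}{2\pi\ii\,n^n}\,\ee^{nt}t^{-n-1}\dd t.
\]
By Cauchy's formula it has mass one and $B_h=\int\ee^{-tS}\pi_n(\dd t)$. Hence
\begin{equation}\label{eq:contour}
E_h(z)=\int\Big(1-\frac{z\theta(t,h)-\kappa(t)}n\Big)^n\pi_n(\dd t).
\end{equation}
Write $t=\ee^{\ii\xi/\sqrt n}$ with $|\xi|\le\pi\sqrt n$. By Stirling's formula, the density of $\pi_n$ in $\xi$ tends pointwise to the standard normal density. Its modulus is at most $C\ee^{-\xi^2/5}$, because $1-\cos u\ge u^2/5$ on $[-\pi,\pi]$. Set
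\begin{gather*}
P_h(z)=\int\Big(1-\frac{z\theta(t,h)}n\Big)^n\pi_n(\dd t),\qquad
A_h(z)=\int t\Big(1-\frac{z\theta(t,h)}n\Big)^{n-1}\pi_n(\dd t),\\
N_h(z)=(1-z/n)^{-n}P_h(z).
\end{gather*}
By conjugate symmetry these are real for real $z$ and $h$.

\subsection{Basic estimates}

\begin{lemma}\label{lem:basic}
Let $h>0$, $\theta=\theta(h)$ and $\vartheta=\theta-1$.
\begin{enumerate}
\item[(i)] For complex $z$ with $\theta|z|\le\sqrt n$,
\[
\ee^{\theta z}P_h(z),\ \ee^{\vartheta z}N_h(z)=1+O\Big(\frac{\theta|z|}{\sqrt n}\Big),\qquad
\ee^{\theta z}A_h(z)=1+O\Big(\frac{1+\theta|z|}{\sqrt n}\Big).
\]
\item[(ii)] If moreover $z>0$ and $\delta_h(z)\le1$, then $|E_h-P_h|\le C\delta_h\ee^{-\theta z}$. More precisely,
\[
E_h=P_h+\int\kappa(t)\Big(1-\frac{z\theta(t,h)}n\Big)^{n-1}\pi_n(\dd t)+O(\delta_h^2\ee^{-\theta z}).
\]
\item[(iii)] For $0<z\le n\ee^{-y_0}$ we have $E_h(z),G(z)\le\ee^{-cz}$. For $h\ge\bar h$ and $0<z\le L$ we have $E_h(z)\le\exp(-cL^{15}z)$.
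\item[(iv)] For $h\le\bar h$, $0\le z\le L$, $1\le j\le L^2$ and $|\vartheta|\ge2j/\sqrt n$,
\[
N_h^{(j)}(z)=(-\vartheta)^j\ee^{-\vartheta z}\Big(1+O\Big(n^{-1/3}+\frac{j^{3/2}}{|\vartheta|\sqrt n}\Big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\theta>1/2$ and $\theta\le\E\ee^{hZ}\le\ee\theta$. So $|\theta(t,h)-\theta|\le C\theta|\xi|/\sqrt n$ on the unit circle. For bounded $w$ and $n-2\le n'\le n$, expanding the logarithm gives
\begin{equation}\label{eq:log}
\Big(1-\frac{z\theta(t,h)-w}n\Big)^{n'}=\ee^{-\theta z}\exp\Big(O\Big(|w|+\frac{\theta|z|}{\sqrt n}(1+|\xi|)\Big)\Big).
\end{equation}
Integrating with $w=0$ proves (i), since $(1-z/n)^{-n}=\ee^z(1+O(|z|^2/n))$ and $|t-1|\le|\xi|/\sqrt n$. For (ii), apply Taylor's formula in $\kappa(t)$ to~\eqref{eq:contour} and bound the terms by~\eqref{eq:log}.

For (iii), the tail condition and monotonicity give $\bar F(y)\ge c\min(1,\ee^{-y})$ for all $y$. This bounds $G$. From $B_h\le\ee^{-S}$ and~\eqref{eq:laplace},
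\[
E_h(z)\le\exp\big(-c\,\E[\min(n,z\ee^{hZ});Z>0]\big).
\]
The expectation is at least $cz$ and increases with $h$. Since $\min(n,u)\ge u-u^2/n$, its value at $\bar h$ is at least
\[
z(\E\ee^{\bar hZ}-1)-z^2n^{-1}\E\ee^{2\bar hZ}\ge L^{15}z/2\qquad(z\le L).
\]

For (iv), consider the disc $|\zeta-z|\le j/|\vartheta|$. On it $\theta|\zeta|\le L^{16}+j+j/|\vartheta|\le\sqrt n$. Apply Cauchy's estimate to $N_h(\zeta)-\ee^{-\vartheta\zeta}$, using (i) and $j!\,\ee^jj^{-j}\le\ee\sqrt j$.
\end{proof}

\subsection{The variance}

For $0\le S\le n$ we have $|B_h-\ee^{-S}|\le C/n$. So~\eqref{eq:laplace} and~\eqref{eq:delta}, with $t=1,2$, give for fixed $z$
\begin{equation}\label{eq:var}
\Var(B_h)\to\ee^{-\theta(2,h)z}-\ee^{-2\theta(h)z}\qquad\text{uniformly in }h\le2h_*.
\end{equation}
For such $h$ we also have $1-E_h\le\E S=n\E\bar F(y-hZ)\le Cz$. Together with Lemma~\ref{lem:basic}(iii), this yields
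\begin{equation}\label{eq:dom}
\Var(B_h)\le E_h(1-E_h)\le Cz\ee^{-cz},\qquad |E_h-E_{h'}|\le Cz\ee^{-cz}\qquad(h,h'\le2h_*).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n\to\infty$, with $m$, $\hh$ and $F\in\HH$ varying arbitrarily. If $\beta\to0$, then $\nu$ converges weakly to the point mass at $h_*$, and $\liminf mR\ge V$. Consequently $R\ge c/m$ for all large $n$ and all $m,\hh,F$, and $\liminf mR\ge V$ whenever $m,n\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(i)--(iii), $E_h(z)-\ee^{-\theta(h)z}\to0$ uniformly in $h>0$ and $z\in[1,2]$. Any vague subsequential limit $\nu_\infty$ on $[0,\infty)$ therefore satisfies $\int\ee^{-\theta(h)z}\nu_\infty(\dd h)=\ee^{-z}$ on $[1,2]$. Uniqueness of Laplace transforms identifies $\nu_\infty$ as the point mass at $h_*$. Now~\eqref{eq:BV}, \eqref{eq:var} and Fatou's lemma give $\liminf mR\ge V$. The last two claims follow because a sequence violating either has a subsequence with $\beta\to0$.
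\end{proof}

\section{Proof of Theorems~\ref{thm:rate} and~\ref{thm:GH}}\label{app:rate}

\subsection{A mixing distribution that cancels the bias}

The constants in the next two lemmas do not depend on $k$.

\begin{lemma}\label{lem:mix}
For $1\le k\le n^{1/10}$ there is an atomless probability measure $\tilde\nu$, supported within $Cn^{-1/4}$ of $h_*$, such that $\int(h-h_*)^{2k}\dd\tilde\nu\le(Ck/n)^k$ and
\begin{equation}\label{eq:kill}
\iint(\theta(t,h)-1)^j\,\pi_n(\dd t)\,\tilde\nu(\dd h)=0\qquad(1\le j<2k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} Let $\Gamma_n(\dd s)=n^{n+1}s^n\ee^{-ns}\dd s/n!$ on $(0,\infty)$, and write $\langle\cdot\rangle$ for integration against $\pi_n\otimes\Gamma_n$. For integers $0\le i\le n$ and $q\ge0$ we have $\int t^i\dd\pi_n=n!/((n-i)!\,n^i)$, and hence
\[
u_q(i):=\langle s^q(t/s)^i\rangle=\frac{(n-i+q)!}{(n-i)!\,n^q}.
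\]
These numbers satisfy $u_0\equiv1$ and $u_q(i+1)-u_q(i)=-(q/n)u_{q-1}(i)$. Put $\omega=t/s-1$. Taking $j$ differences at $i=0$ gives, for every polynomial $f$,
\begin{equation}\label{eq:ibp}
\langle\omega^jf(s)\rangle=(-n)^{-j}\int f^{(j)}\dd\Gamma_n\qquad(0\le j\le n).
\end{equation}

\emph{Step 2: a linear system.} By the implicit function theorem there is a holomorphic $\eta$ near $1$, real on the real axis, with $\eta(1)=h_*$, $\eta'(1)=-\tau$ and $\theta(s,\eta(s))=1$. Thus
\[
\theta(t,\eta(s))-1=\sigma\omega\,\chi(\omega,s),
\]
where $\chi$ is holomorphic near $(0,1)$ and $\chi(0,1)=1$. Put $r=n^{-1/4}$, $x=(s-1)/r$ and $I=[1-r/4,1+r/4]$. Define the real matrix
\[
a_{jl}=\frac{(-nr/\sigma)^j}{j!}\big\langle\one_I(s)\,x^l\,(\theta(t,\eta(s))-1)^j\big\rangle,\qquad0\le j,l<2k.
\]
We claim that, uniformly in $j$ and $l$,
\begin{equation}\label{eq:matrix}
a_{jl}=\one_{j=l}+O(n^{-1/8}).
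\end{equation}

\emph{Step 3: reduction to polynomials.} Let $\|\cdot\|$ be the sum of the absolute Taylor coefficients in the variables $(\omega/r,x)$. This norm is submultiplicative and $\|\chi-1\|\le Cr$, so $\|x^l\chi^j-x^l\|\le Ckr$. Let $\Psi$ be the Taylor polynomial of $x^l\chi^j$ of total degree $D=\lfloor n^{1/8}\rfloor$.

On $\Omega=\{s\in I,\ |\xi|\le r\sqrt n/8\}$ both variables have modulus at most $1/2$. Replacing $x^l\chi^j$ by $\Psi$ there changes $a_{jl}$ by at most $Cn^{2k}2^{-D}$.

The complement of $\Omega$ has $|\pi_n|\otimes\Gamma_n$-measure at most $C\ee^{-c\sqrt n}$. The integrand defining $a_{jl}$, including its prefactor, is bounded by $(Cn)^{2k}$. The function $(nr)^j\omega^j\Psi$ has $L^2$-norm $n^{O(D)}$, since $\int(s+1/s)^q\dd\Gamma_n\le C^q$ for $q\le n/2$. By Cauchy--Schwarz, both contribute at most $n^{O(D)}\ee^{-c\sqrt n}$ outside $\Omega$. Therefore
\[
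a_{jl}=\frac{(-nr)^j}{j!}\langle\omega^j\Psi\rangle+O(1/n).
\]

\emph{Step 4: evaluation.} Take a monomial $(\omega/r)^ax^q$ of degree at most $D$, and put $p=q-j-a$. By~\eqref{eq:ibp} it contributes zero if $p<0$. Otherwise
\[
\frac{(-nr)^j}{j!}\big\langle\omega^j(\omega/r)^ax^q\big\rangle=(-\sqrt n)^{-a}\frac{q!}{j!\,p!}\int x^p\dd\Gamma_n.
\]
This equals $1$ if $a=p=0$. In all other cases its modulus is at most
\[
\Big(\frac D{\sqrt n}\Big)^a\int\frac{(D|x|)^p}{p!}\dd\Gamma_n\le CDr.
\]
For $p\ge1$ we used that $D|x|=Dr\sqrt n|s-1|$ and that $\sqrt n|s-1|$ has bounded exponential moments. Since $\|\Psi-x^l\|\le Ckr$, this proves~\eqref{eq:matrix}.

\emph{Step 5: positivity.} As $kn^{-1/8}\to0$, the matrix differs from the identity by $o(1)$ in the $\ell^1$ operator norm. So $\sum_la_{jl}g_l=\one_{j=0}$ has a real solution with $\sum_l|g_l-\one_{l=0}|=o(1)$. The polynomial $g=\sum_lg_lx^l$ then lies between $1/2$ and $2$ on $I$.

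Let $\tilde\nu$ be the image of $g\one_I\Gamma_n$ under $\eta$. The row $j=0$ says that it has mass one, and the other rows give~\eqref{eq:kill}. The moment bound holds because the density of $\Gamma_n$ on $I$ is at most $C\sqrt n\,\ee^{-n(s-1)^2/4}$.
\end{proof}

We use Gauss quadrature in the following form~\cite[Section 3.4]{Sz}. For an atomless probability measure on a compact interval, there is a probability measure with $k$ atoms in that interval and the same moments up to order $2k-1$. Its atoms are the zeros of the $k$-th monic orthogonal polynomial. Subtracting the square of that polynomial shows that the rule does not increase the integral of any monic polynomial of degree $2k$.

\begin{lemma}\label{lem:quad}
Let $\nu_k$ be the $k$-point Gauss rule of the measure $\tilde\nu$ of Lemma~\ref{lem:mix}. Then
\[
\Big|\int P_h(z)\,\nu_k(\dd h)-(1-z/n)^n\Big|\le(Ck/n)^kz\ee^{-z/2}\qquad(0\le z\le n^{1/3}).
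\]
\end{lemma}

\begin{proof}
Put $u=\theta(t,h)-1$. Choose constants $C_0,r_0>0$ with $C_0r_0\le1/8$ such that $|u|\le C_0(|\xi|/\sqrt n+|h-h_*|)$ for complex $h$ with $|h-h_*|\le r_0$. For $1\le i\le2k$, the function $(1-z/n-zu/n)^n$ differs from its Taylor polynomial of degree $i-1$ in $u$ by at most
\begin{equation}\label{eq:taylor}
\frac{(z|u|)^i}{i!}\Big(1-\frac zn+\frac{z|u|}n\Big)^{n-i}\le C\frac{(z|u|)^i}{i!}\,\ee^{-7z/8+C_0|\xi|}.
\end{equation}
Take $i=2k$ and integrate against $\pi_n\otimes\tilde\nu$. By~\eqref{eq:kill}, only the constant term $(1-z/n)^n$ of the polynomial survives. Moreover
\[
\iint|u|^{2k}\ee^{C_0|\xi|}\dd|\pi_n|\,\dd\tilde\nu\le(Ck/n)^k,\qquad \frac{z^{2k}}{(2k)!}\le8^{2k}z\ee^{z/8}.
\]
This proves the assertion with $\tilde\nu$ in place of $\nu_k$.

The case $i=1$ of~\eqref{eq:taylor} gives $|P_h(z)-(1-z/n)^n|\le Cz\ee^{-z/2}$ on the disc $|h-h_*|\le r_0$. By Cauchy's estimate, $P_h(z)$ differs from its Taylor polynomial of degree $2k-1$ in $h-h_*$ by at most $C(|h-h_*|/r_0)^{2k}z\ee^{-z/2}$ when $|h-h_*|\le r_0/2$. The measures $\nu_k$ and $\tilde\nu$ integrate this polynomial equally, and both integrate $(h-h_*)^{2k}$ to at most $(Ck/n)^k$.
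\end{proof}

\subsection{The upper bound}

Round the weights of $\nu_k$ to multiples of $1/m$ with sum one, changing each by at most $1/m$. This defines $\hh\in\BB_k$ with all entries $h_*+O(n^{-1/4})$. By~\eqref{eq:var}, \eqref{eq:dom} and dominated convergence,
\begin{equation}\label{eq:upperR}
R=\beta^2+(V+o(1))/m\qquad\text{as $n\to\infty$, uniformly in $m$ and $k$.}
\end{equation}
Let $\bar\delta(z)$ be the maximum of $\delta_h(z)$ over the atoms of $\nu_k$. For $z\le n^{1/3}$ with $\bar\delta(z)\le1$, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:quad} and the bound~\eqref{eq:dom} give
\begin{equation}\label{eq:upperb}
|b(z)|\le C\Big(\Big(\frac{Ck}n\Big)^k+\frac km\Big)z\ee^{-cz}+C\bar\delta(z)\ee^{-z/2}+\big|G(z)-(1-z/n)^n\big|.
\end{equation}
In addition, $|b(z)|\le\ee^{-cz}$ for all $z$.

Now fix $k$, replacing $k=\infty$ by $\lceil\rho\rceil$. Use~\eqref{eq:upperb} for $z\le L^3$, where its last two terms are at most $Cn^{-\rho}z^{1+\rho}\ee^{-cz}$, and use $\ee^{-cz}$ beyond. This gives
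\[
\beta^2\le C(m^{-2}+n^{-2k}+n^{-2\rho}).
\]
With~\eqref{eq:upperR}, the upper bound in~\eqref{eq:rate} follows. Lemma~\ref{lem:conc} supplies the lower bound $c/m$ and completes the proof of the asymptotics $(V+o(1))/m$. It remains to bound $\beta$ from below.

\subsection{The lower bound for $k<\rho$ and the location of the bandwidths}\label{app:fixedk}

Fix $k<\rho$ and let $\hh$ be arbitrary for now. By Lemma~\ref{lem:basic}(ii),(iii) and~\eqref{eq:delta}, uniformly in $z\in[1,2k+2]$,
\begin{equation}\label{eq:bN}
(1-z/n)^{-n}b(z)=\int_{h\le\bar h}N_h(z)\,\nu(\dd h)-1+o(n^{-k}).
\end{equation}
Let $\Delta$ be the forward difference with step one. For $0\le j\le2k$ and $\vartheta=\theta(h)-1$ define
\[
\ell_j(f)=\Big(-\frac{\sqrt n}\sigma\Big)^j\int_1^2\Delta^jf(z)\,\dd z,\qquad
v(h)=\frac{\sqrt n}\sigma(1-\ee^{-\vartheta}),\qquad
\lambda(h)=\int_1^2\ee^{-\vartheta z}\dd z.
\]
Let $H_j$ be the monic Hermite polynomials, so that $\ee^{sv-s^2/2}=\sum_jH_j(v)s^j/j!$. We claim that, uniformly in $h\le\bar h$,
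\begin{equation}\label{eq:hermite}
\ell_j(N_h)=\lambda(h)\big(H_j(v)+o(1)(1+|v|^j)\big).
\end{equation}

For $j=0$ this follows from Lemma~\ref{lem:basic}(i). For $j\ge1$ we use
\[
\Delta^jf(z)=\int_{[0,1]^j}f^{(j)}(z+u_1+\dots+u_j)\,\dd u
\]
and fix a large $v_0$. If $|v|\ge v_0$, then $\sqrt n|\vartheta|\ge cv_0$, and Lemma~\ref{lem:basic}(iv) gives
\[
\ell_j(N_h)=\lambda v^j\big(1+O(n^{-1/3}+1/v_0)\big),\qquad\text{while}\quad H_j(v)=v^j(1+O(1/v_0)).
\]
If $|v|\le v_0$, then $\lambda=1+o(1)$ and $v=\sqrt n(h-h_*)/\tau+o(1)$. For fixed $\xi$ we get $\sqrt n(\theta(t,h)-1)=\sigma(v+\ii\xi)+o(1)$. In
\[
N_h(\sqrt n\,s)=\int\Big(1-\frac{s}{\sqrt n-s}(\theta(t,h)-1)\Big)^n\pi_n(\dd t),\qquad s\in\mathbb C,\ |s|\le1,
\]
the integrand is bounded by $\ee^{C(v_0+|\xi|)}$. Dominated convergence gives
\[
N_h(\sqrt n\,s)=\ee^{-\sigma sv-\sigma^2s^2/2}+o(1),
\]
uniformly in $s$ and $v$. By Cauchy's estimate, $(-\sqrt n/\sigma)^jN_h^{(j)}(z)=H_j(v)+o(1)$ for bounded $z$. Letting first $n$ and then $v_0$ tend to infinity proves~\eqref{eq:hermite}.

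Let $\mu$ be the image of $\lambda\one_{h\le\bar h}\,\nu$ under $v$. It is a positive measure of bounded mass. Applying $\ell_j$ to~\eqref{eq:bN} gives
\begin{equation}\label{eq:mom}
\int H_j\,\dd\mu=\one_{j=0}+O(n^{j/2}\beta)+o(1)\Big(1+\int|v|^j\dd\mu\Big)\qquad(0\le j\le2k).
\end{equation}
Suppose $\beta=O(n^{-k})$ along a sequence. Since $H_{2k}(v)\ge v^{2k}/2-C$, the case $j=2k$ shows that $\int v^{2k}\dd\mu$ is bounded. The other cases then show that the moments of $\mu$ up to order $2k-1$ converge to those of $\mathcal N(0,1)$.

If even $\beta=o(n^{-k})$, the moment of order $2k$ converges as well. Then $\det(\int v^{i+j}\dd\mu)_{0\le i,j\le k}$ has a positive limit. For $\hh\in\BB_k$ this determinant is zero, because $\mu$ has at most $k$ atoms. Hence $\beta\ge cn^{-k}$ for all large $n$, all $m$, all $\hh\in\BB_k$ and all $F\in\HH$. This proves Theorem~\ref{thm:rate} for $k<\rho$.

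In Theorem~\ref{thm:GH}(a) we have $\beta=O(n^{-k})$. So $\mu$ is tight, and each weak limit has at most $k$ atoms and Gaussian moments up to order $2k-1$. It is therefore the Gauss--Hermite rule. In part (b), \eqref{eq:mom} holds for every $k$, so all moments converge and $\mu\Rightarrow\mathcal N(0,1)$. On bounded sets of $v$ we have $\lambda=1+o(1)$ and $v=\sqrt n(h-h_*)/\tau+o(1)$. As the limit of $\mu$ has mass one, the rescaled bandwidths have the same limit. This proves Theorem~\ref{thm:GH}.\qed

\subsection{The lower bound for $k\ge\rho$}

Let $\bar F_1(y)=\min(1,\ee^{-y}+\ee^{-(1+\rho)y})$, so that $F_0,F_1\in\HH$. Superscripts indicate the distribution. Suppose that along some sequence one bandwidth vector gives $\beta^0,\beta^1=o(n^{-\rho})$. By Lemma~\ref{lem:conc}, $\nu$ concentrates at $h_*$.

Fix $z\in[1,2]$. By dominated convergence, uniformly in $|t|=1$ and $h\le2h_*$,
\[
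n^\rho\kappa^0(t)\to0,\qquad n^\rho\kappa^1(t)\to-z^{1+\rho}\theta(t,(1+\rho)h).
\]
Lemma~\ref{lem:basic}(ii) and~\eqref{eq:log} then give, uniformly in $h\le2h_*$,
\[
n^\rho(E_h^0-E_h^1)\to z^{1+\rho}\,\theta((1+\rho)h)\,\ee^{-\theta(h)z}.
\]
For all other $h$ we have $E_h^0\ge E_h^1$, since $F_1$ is stochastically larger than $F_0$. Also $n^\rho(G^0-G^1)\to z^{1+\rho}\ee^{-z}$. Therefore
\[
\liminf n^\rho\big(b^0(z)-b^1(z)\big)\ge z^{1+\rho}\ee^{-z}\big(\theta((1+\rho)h_*)-1\big)>0.
\]
By Fatou's lemma this contradicts the assumption. So $\max(\beta^0,\beta^1)\ge cn^{-\rho}$ for all large $n$ and all $\hh\in\BB_\infty$, which completes the proof of Theorem~\ref{thm:rate}.\qed

\section{Proof of Theorem~\ref{thm:sat}}\label{app:sat}

Now $F=F_0$. For $z\le n$ we have
\[
G(z)=(1-z/n)^n,\qquad\delta_h(z)=\E(z\ee^{hZ}-n)_+,\qquad\kappa(t)=\E\big[t\ee^{-tU}(z\ee^{hZ}-n)_+\big].
\]
For the Gaussian kernel, the inequality $(\ee^u-1)_+\le\ee^{au}$ with $a=y/h^2\ge1$ gives
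\begin{equation}\label{eq:gauss}
\delta_h(z)\le n\ee^{-y^2/(2h^2)}=z\,\ee^{y-y^2/(2h^2)}\qquad(y\ge h^2).
\end{equation}
We write $\varepsilon_n=\exp(-L^2/(2h_*^2))$.

\subsection{The upper bounds}

For $m\le n$, the construction with $k=1$ gives $\beta^2=O(m^{-2})$. So let $m>n$. Then $k^2/m^2=o(1/m)$ for all $k\le n^{1/10}$.

For (a), take $k=\lceil L/(2h_*^2)\rceil$, so that $(Ck/n)^k\le\varepsilon_n\ee^{CL\log L}$. For $z\le L^3$ we have $y\ge L-3\log L$. The exponent $y-y^2/(2h^2)$ is decreasing there, so~\eqref{eq:gauss} gives $\bar\delta(z)\le z\varepsilon_n\ee^{CL\log L}$. Using~\eqref{eq:upperb} for $z\le L^3$ and $|b|\le\ee^{-cz}$ beyond, we get
\[
\beta^2\le Ck^2/m^2+\varepsilon_n^2\ee^{CL\log L}.
\]
With~\eqref{eq:upperR} and Lemma~\ref{lem:conc}, this proves the upper bound and the limit $mR^*\to V$.

For (b), take $k=\lfloor n^{1/10}\rfloor$. For $z\le n^{1/3}$ we have $y\ge2L/3$, and so $\bar\delta(z)=0$. Thus
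\[
\beta^2\le Ck^2/m^2+(Ck/n)^{2k}+\exp(-cn^{1/3}),
\]
which proves (b).

\subsection{Derivatives of the kernel tail term}

From now on the kernel is Gaussian, with density $\phi$. We will find a difference of high order that has the same sign for every bandwidth $h\le\bar h$, so that no mixture can cancel it. This requires the signs of many derivatives of $\delta_h$.

\begin{lemma}\label{lem:sign}
Let $J\ge3$ and $D_j=z^j\delta_h^{(j)}(z)$. If $y\ge h^2J+1+\log J$, then
\[
0\le D_0\le D_1\le\dots\le D_J,\qquad D_2=\frac nh\,\phi(y/h).
\]
\end{lemma}

\begin{proof}
Differentiating $\delta_h'(z)=\E[\ee^{hZ};Z>y/h]$ gives the formula for $D_2$. Since $D_{j+1}=-\partial_yD_j-jD_j$, we have $D_{j+2}=D_2\,p_j(y)$, where
\[
p_0=1,\qquad p_{j+1}=(y/h^2-j-2)p_j-p_j'.
\]
The polynomial $p_j$ has degree $j$ and a positive leading coefficient. The function $\delta_h^{(j+2)}=z^{-j-2}D_2p_j$ tends to zero as $y\to\pm\infty$. By Rolle's theorem and induction, the zeros of $p_{j+1}$ are real and simple and interlace those of $p_j$.

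Let $\zeta_i$ be the largest zero of $p_i$, and put $\Lambda=1+\log J$. We show by induction that $\zeta_i\le h^2(i+1)+\Lambda$. Assume this for $1\le i\le j$, where $0\le j\le J-3$, and let $y\ge h^2(j+2)+\Lambda$. By interlacing, the $l$-th largest zero of $p_j$ is at most $\zeta_{j-l+1}\le y-h^2l$. Hence $p_j(y)>0$ and
\[
\frac{p_j'}{p_j}\le\sum_{l=1}^j\frac1{h^2l}\le\frac\Lambda{h^2},\qquad
\frac{p_{j+1}}{p_j}\ge\frac{y-\Lambda}{h^2}-j-2.
\]
The last expression is positive for $y>h^2(j+2)+\Lambda$, which completes the induction. For $y\ge h^2J+\Lambda$ it is at least one, so $D_2\le\dots\le D_J$.

In particular, $\delta_h''$ is positive and increasing on $(0,z]$. As $\delta_h(0+)=\delta_h'(0+)=0$, this gives $0\le D_0\le D_1\le D_2$.
\end{proof}

\subsection{A difference of fixed sign}

Let $J$ be the largest even integer not exceeding $(L+10\log L)/h_*^2$. Put $z_0=L^{-12}$, and let $\Delta$ now be the forward difference with step $s=z_0/(2J)$. For $z\in[z_0,3z_0/2]$, the difference $\Delta^J$ uses only points of $[z_0,2z_0]$. On that interval $y=L+12\log L+O(1)$. Let $f_h=E_h/G$ and $\vartheta=\theta(h)-1$.

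\begin{lemma}\label{lem:cert}
For $z\in[z_0,3z_0/2]$,
\[
\Delta^Jf_h(z)\ge\ee^{-\vartheta z}\varepsilon_n\ee^{-CL\log L}\quad(h\le\bar h),\qquad
|\Delta^Jf_h(z)|\le\ee^{-cL^3}\quad(h>\bar h).
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $h>\bar h$.} This follows from Lemma~\ref{lem:basic}(iii) and $2^J=\ee^{O(L)}$.

\emph{Case 2: $h\le\bar h$ and $|h-h_*|\ge1/L$.} Here $|\vartheta|\ge c/L$. Since $J$ is even, Lemma~\ref{lem:basic}(iv) gives
\[
\Delta^JN_h(z)\ge\tfrac12\ee^{-\vartheta z}(1-\ee^{-\vartheta s})^J\ge\ee^{-\vartheta z}\ee^{-CL\log L}.
\]
From $\theta(h)\ge\ee^{h^2/2-1}$ we get $\bar h^2=O(\log L)$. So Lemma~\ref{lem:basic}(ii) and~\eqref{eq:gauss} yield
\[
|\Delta^J(f_h-N_h)(z)|\le C2^Jn\,\ee^{-\vartheta z}\exp(-cL^2/\log L).
\]
This is negligible compared with the previous bound.

\emph{Case 3: $|h-h_*|<1/L$.} On the event $hZ>y$ we have $U\le\ee^{-y^2/(2h^2)}$. Hence $\kappa(t)=t\delta_h\cdot(1+O(\ee^{-y^2/(2h^2)}))$ for $|t|=1$. Put $a_h=A_h/G$. Lemma~\ref{lem:basic}(ii) and~\eqref{eq:gauss} give
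\begin{equation}\label{eq:split}
f_h=N_h+\delta_ha_h+O(\varepsilon_n^2\ee^{CL})\qquad\text{on }[z_0,2z_0].
\end{equation}
We bound the $J$-th derivatives of the first two terms from below on this interval.

By Lemma~\ref{lem:basic}(i), $a_h=1+o(1)$ on the complex unit disc, so $z^i|a_h^{(i)}(z)|\le Ci!\,(4z_0)^i$. Lemma~\ref{lem:sign} applies, because
\[
h^2J+1+\log J=L+11\log L+O(1)\le y.
\]
Since $Jz_0\to0$, Leibniz's rule gives
\[
z^J(\delta_ha_h)^{(J)}=\sum_{i=0}^J\binom JiD_{J-i}\,z^ia_h^{(i)}\ge D_J\Big(a_h-C\sum_{i\ge1}(4Jz_0)^i\Big)\ge\frac{D_2}2.
\]
Consequently
\begin{equation}\label{eq:main}
(\delta_ha_h)^{(J)}\ge\exp\Big(12J\log L-\frac{(L+12\log L)^2}{2h_*^2}-CL\Big)\ge\varepsilon_n\ee^{-C'L}.
\end{equation}

If $|\vartheta|\ge L^2/\sqrt n$, then $N_h^{(J)}>0$ by Lemma~\ref{lem:basic}(iv). Otherwise Lemma~\ref{lem:basic}(i) shows that $N_h$ is bounded on the disc of radius $\sqrt n/L^2$ about zero. Cauchy's estimate then gives
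\[
|N_h^{(J)}|\le CJ!\Big(\frac{2L^2}{\sqrt n}\Big)^J\le\exp\Big(3J\log L-\frac{JL}2+CL\Big)\le\varepsilon_n\exp\Big(-\frac{2L\log L}{h_*^2}+C'L\Big).
\]
This is negligible compared with~\eqref{eq:main}. In both situations~\eqref{eq:split} yields
\[
\Delta^Jf_h(z)\ge\tfrac12s^J\varepsilon_n\ee^{-CL}-2^J\varepsilon_n^2\ee^{CL}\ge\varepsilon_n\ee^{-C'L\log L}.\qedhere
\]
\end{proof}

\subsection{Final Result}

Let $\hh\in\BB_\infty$. By Lemma~\ref{lem:conc}, for large $n$ either $\beta\ge c$ or $\nu((0,2h_*])\ge1/2$. In the second case we integrate Lemma~\ref{lem:cert} against $\nu$. Since $b/G=\int f_h\,\dd\nu-1$, we obtain
\[
\Delta^J(b/G)(z)\ge\varepsilon_n\ee^{-CL\log L}\qquad(z_0\le z\le3z_0/2).
\]
On the other hand, by Cauchy--Schwarz,
\[
\int_{z_0}^{3z_0/2}\Delta^J(b/G)\,\dd z\le2^{J+1}\int_{z_0}^{2z_0}|b|\,\dd z\le2^JL^C\beta.
\]
In both cases $\beta^2\ge\varepsilon_n^2\ee^{-CL\log L}$. Together with $R\ge c/m$, this is the lower bound in (a). It implies $mR^*\to\infty$ in the stated range.\qed

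\section*{Acronyms}
\begin{tabular}{ll}
CDF & cumulative distribution function\\
DDEVD & data driven extreme value distribution\\
MISE & mean integrated squared error
\end{tabular}

\end{document}
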